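# RI-Loss Beyond Exact Fit: Convexity, Simplex Minimizers, and Noisy-Target Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which errors the expected RI forecasting loss rewards. A recent audit found the weight $\lambda_{\rm crit}$ at which zero residual changes from the unique global minimizer into a saddle. We show that the entire objective is strictly convex exactly up to this weight. Above it, with $D$ channels and horizon $H\ge D-1$, every second-order critical point is a global minimizer. Its residual channels form a regular simplex whose size solves one scalar equation. The horizon requirement cannot be lowered in general, but a near-optimality bound holds at every horizon. For noisy targets, $\lambda_{\rm crit}$ is the largest weight that keeps the conditional mean optimal under all symmetric noise laws. For correlated Gaussian noise, we obtain the sharp covariance-dependent threshold under an explicit long-horizon condition.

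## 1 Introduction

An auxiliary penalty can reward a forecaster for making mistakes. Once this is detected, two questions remain. Which mistakes does the objective select, and does the incentive survive when the targets are noisy? We study both for the published helper of RI-Loss (Wang et al., 2026).

Our starting point is the audit of Anonymous (2026). Its Proposition 4 proves that zero residual uniquely minimizes the expected objective for $0\le\lambda\le\lambda_{\rm crit}$ and is a saddle for larger weights. To our knowledge, this is the strongest previous result on the minimizers of this objective. It does not locate the minimizers above the threshold, where the published weight lies, and it assumes fixed targets.

The obstacle is the sign of the channel interactions. Depending on the surrogate draw, two residual channels may repel or attract each other. Away from exact fit, the exponential in the loss also reweights the draws. We prove that every pair remains repulsive after this reweighting, which gives convexity in two different sets of coordinates.

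We make three contributions:

- **A sharp boundary for convexity.** The Hessian at every residual dominates the Hessian at zero, for all batch sizes, channel counts, and horizons (Proposition 2). This contains the earlier threshold result.
- **The minimizers above the boundary.** For $H\ge D-1$, we find all minimizers and exclude spurious ones. For every $H$, we bound the suboptimality of all second-order critical points. Spurious minima can occur at $H=D-2$ (Propositions 3 and 4).
- **Sharp boundaries for noisy targets.** We find the exact distribution-free threshold for symmetric noise. At long horizons, we also find the exact threshold for Gaussian noise correlated across examples, channels, and time (Propositions 5 and 6).

## 2 The expected objective and its pair weights

Let $r\in\mathbb R^{B\times D\times H}$ be a batch of residuals, with $B,H\ge1$ and $D\ge2$. Put $N=BDH$, $n=D-1$, and $C=I-\mathbf1\mathbf1^\top/D$. On a batch, $C$ acts on each example separately. Unmarked norms are Euclidean or Frobenius.

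The helper draws independent rows $U_{bi}\sim{\rm Unif}([0,1]^H)$ and forms
$$K_{b,ij}=e^{-\|r_{bi}-r_{bj}\|^2},\qquad L_{b,ij}=e^{-\|U_{bi}-U_{bj}\|^2},\qquad M_b=CL_bC.$$
For $\lambda\ge0$, its expected objective is
$$R(r)=\frac{\|r\|^2}{N}+\lambda F(r),\qquad F(r)=\mathbb E_Ue^{-Z},\qquad Z=\frac1{n^2}\sum_b\langle M_b,K_b\rangle .$$
We write ${\rm MSE}(r)=\|r\|^2/N$ and drop $b$ when discussing one example. Define
$$a=\mathbb EL_{12},\quad s^2=\operatorname{Var}L_{12},\quad \tau=\frac{s^2}{1-a},\quad c=\frac{1-a}{n^2},\quad \beta=\frac Bn,\quad \lambda_{\rm crit}=\frac1{2Nc}.$$
Appendix A.1 shows that $\tau<1/6$ and $\tau\le8e^{-H/4}$. At $H=96$, $\tau<6\times10^{-12}$.

**Split the statistic into channel pairs.** For a pair $e=\{i,j\}$ with $i<j$, write $v_e=v_i-v_j$ and $W_e=-2M_{ij}/n^2$. Since $M\mathbf1=0$,
$$z(K):=\frac{\langle M,K\rangle}{n^2}=\sum_eW_e(1-K_e),\qquad \sum_eW_e\|v_e\|^2=\frac2{n^2}\operatorname{tr}(v^\top Mv).\tag{1}$$
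Also $\mathbb EM=(1-a)C$, so each $W_e$ has mean $\bar w=2c/D$. For $D\ge3$, the weight $W_e$ is negative with positive probability.

**Average the weights before checking their signs.** Put $f(K)=\mathbb Ee^{-z(K)}$, so that $F=\prod_bf(K_b)$. The derivatives of $F$ involve the *effective weights* $w_e(K)=\mathbb E[W_ee^{-z(K)}]$.

**Proposition 1 (Positive effective weights).** *Let $K$ be positive semidefinite, with unit diagonal and entries in $[0,1]$. Then $0<w_e(K)\le(1+\tau)\bar w$ for every pair $e$. If $D\ge3$, then also $w_e(K)\ge\bar w/3$.*

The proof compares the mean of $W_e$ with its covariance with $e^{-z}$ (Appendix A.1).

## 3 Below the boundary: convexity at every residual

A function with a unique global minimizer can still have other local minima. For RI, this does not happen at or below the threshold.

**Proposition 2 (Sharp convexity boundary).** *For every $\lambda\ge0$ and every residual $r$,*
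$$\nabla^2R(r)\succeq\nabla^2R(0)=\frac2N\Big(I-\frac{\lambda}{\lambda_{\rm crit}}C\Big).$$
*The objective is strictly convex for $\lambda\le\lambda_{\rm crit}$ and nonconvex otherwise. Below the threshold, its best strong-convexity constant is $2(1-\lambda/\lambda_{\rm crit})/N$.*

Appendix A.2 gives the proof. Since $R$ is even, the exact-fit result of Anonymous (2026) follows.

**Exact fit need not be attainable.** Suppose the forecasts are affine in the parameters, as in DLinear. For $\lambda\le\lambda_{\rm crit}$, the expected training objective is then convex for any data and any collection of batches of size $B$. Every stationary parameter is globally optimal, even if the model cannot match its targets.

## 4 Above the boundary: regular-simplex residuals

Let $\bar L$ be the average off-diagonal entry of $L_1,\dots,L_B$, and put $\mathcal T=\beta(1-\bar L)$. Consider a residual with $Cr=r$ whose squared channel distances all equal $d$. Its objective value is
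$$\rho(d)=\frac{nd}{2DH}+\lambda\,\mathbb Ee^{-(1-e^{-d})\mathcal T}.$$
For $\lambda>\lambda_{\rm crit}$, define $d_*>0$ by
$$e^{-d_*}\,\mathbb E\big[\mathcal Te^{-(1-e^{-d_*})\mathcal T}\big]=\frac{\lambda_{\rm crit}}{\lambda}\,\mathbb E\mathcal T.\tag{2}$$
The left side decreases strictly from $\mathbb E\mathcal T$ to zero, so the solution is unique. It satisfies $d_*\le\log(\lambda/\lambda_{\rm crit})$. Set $R_*=\rho(d_*)$ and ${\rm MSE}_*=nd_*/(2DH)$.

A *second-order critical point* has zero gradient and a positive semidefinite Hessian. Every local minimizer is such a point.

**Proposition 3 (Landscape above the boundary).** *Let $\lambda>\lambda_{\rm crit}$. Then $R\ge R_*$ everywhere, and the following hold.*

*(a) If $H\ge D-1$, the second-order critical points and the global minimizers coincide. They are exactly the residuals with*
$$\sum_ir_{bi}=0,\qquad\|r_{bi}-r_{bj}\|^2=d_*\qquad\text{for all }b\text{ and }i\ne j.$$
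*Each has objective value $R_*$ and mean squared error ${\rm MSE}_*$.*

*(b) For arbitrary $H$, every second-order critical point satisfies*
$$R(r)-R_*\le\frac{5d_*}{H}\,{\rm MSE}(r).$$
*If $\eta=\sqrt{5(2+d_*)/H}<1$, it also satisfies $|{\rm MSE}(r)/{\rm MSE}_*-1|\le\eta/(1-\eta)$.*

Part (b) covers data with many more channels than horizon positions. For bounded $\lambda/\lambda_{\rm crit}$, it determines the MSE at every local minimizer up to a factor $1+O(H^{-1/2})$, uniformly in $B$ and $D$. Appendices B.1 and B.2 contain the proofs.

**The selected error is computable.** Equation (2) implies the deterministic enclosure
$$0\le d_*+\beta(1-e^{-d_*})-\log(\lambda/\lambda_{\rm crit})\le ae^\beta.\tag{3}$$
At the audited settings $B=32$, $H=96$, $\lambda=10$, it gives the following values.

| Channels | $\lambda/\lambda_{\rm crit}$ | $d_*$ | MSE at every local minimizer |
|---|---|---|---|
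| $D=7$ | $1.19\times10^4$ | $4.14$ | $0.0185$ |
| $D=21$ | $3.23\times10^3$ | $6.48$ | $0.0321$ |

The audit's two-channel experiment offers an informal numerical check. It uses $B=4$, $H=8$, $\lambda=2\lambda_{\rm crit}$, and initial MSE $5\times10^{-7}$. Approximating (2) with two cumulants gives $d_*\approx0.195$, which predicts that MSE grows by a factor of $1.22\times10^4$. The reported factors lie between $1.187\times10^4$ and $1.261\times10^4$.

**One missing dimension can create a spurious minimum.** The horizon requirement in part (a) cannot be relaxed to $H\ge D-2$.

**Proposition 4 (Sharp horizon requirement).** *Let $B=1$, $D\ge10$, and $H=D-2$. For all $\lambda>\lambda_{\rm crit}$ sufficiently close to $\lambda_{\rm crit}$, $R$ has a local minimizer that is not global.*

The construction splits the channels into two slightly unbalanced groups (Appendix B.3).

## 5 Noisy targets: a sharp boundary for the conditional mean

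Condition on a batch of inputs and write the residual as $m+\xi$. Here $m$ is the forecast minus the conditional mean. The noise $\xi$ is centered, square-integrable, and independent of $U$. The conditional risk is
$$\mathcal R(m)=\mathbb ER(m+\xi)=\frac{\|m\|^2+\mathbb E\|\xi\|^2}{N}+\lambda\,\mathbb EF(m+\xi).$$
We call $\xi$ symmetric if $\xi$ and $-\xi$ have the same law.

**Proposition 5 (Distribution-free boundary).** *The conditional mean uniquely minimizes $\mathcal R$ for every symmetric noise law if and only if $\lambda\le\lambda_{\rm crit}$. Without symmetry, no positive weight has this guarantee.*

**A given noise law can tolerate a larger weight.** Let $\xi\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is an $N\times N$ covariance matrix that may be singular. With $\Sigma_{be}=\operatorname{Cov}(\xi_{bi}-\xi_{bj})$, define
$$\pi_\Sigma=\max_{b,e}\det(I+2\Sigma_{be})^{-1/2},\qquad\kappa=1+2\max_{b,e}\|\Sigma_{be}\|_{\rm op}.$$
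Let $\Lambda_\Sigma$ be the largest eigenvalue of $-\mathbb E\nabla^2F(\xi)$.

**Proposition 6 (Sharp Gaussian boundary).**

*(a) For every $\Sigma$, the risk is strongly convex whenever $(1+\tau)\pi_\Sigma\lambda<\lambda_{\rm crit}$.*

*(b) Suppose that*
$$50\,BD\,\kappa^2\tau\le1.\tag{4}$$
*Then $\Lambda_\Sigma>0$. Put $\lambda_\Sigma=2/(N\Lambda_\Sigma)$. For $\lambda\le\lambda_\Sigma$, the conditional mean is the only critical point and the unique global minimizer of $\mathcal R$. For $\lambda>\lambda_\Sigma$, it is a saddle. Moreover,*
$$\frac1{1+\tau}\le\frac{\pi_\Sigma\lambda_\Sigma}{\lambda_{\rm crit}}\le5D\kappa e^\beta.\tag{5}$$

Appendix C proves both propositions. At $\Sigma=0$, the threshold equals $\lambda_{\rm crit}$.

**The horizon condition is logarithmic.** Condition (4) holds once $H\ge4\log(400BD\kappa^2)$. For a concrete case, take $B=32$ and $H=96$, and let every noise coordinate have variance at most one. Then $\kappa\le8H+1=769$, and (4) holds for all $D\le176$, whatever the correlations. This includes both settings in the table.

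**A small white component removes the saddle.** If $\Sigma\succeq\sigma^2I$, then $\pi_\Sigma\le(1+4\sigma^2)^{-H/2}$. At $\sigma^2=0.06$ and $H=96$, this gives $1/\pi_\Sigma>3\times10^4$. By part (a) and evenness, the conditional mean is then uniquely optimal at the published weight $\lambda=10$ in both tabulated settings. Noise shared by all channels gives no such protection, because it leaves $F$ unchanged.

## 6 Related work

Wang et al. (2026) introduce RI-Loss and bound the estimation error of its kernel dependence statistic. Anonymous (2026) identifies the helper's preference for dispersion, computes the Hessian at zero, and derives $\lambda_{\rm crit}$. We use that formulation throughout. The elastic embedding also combines quadratic attraction with Gaussian repulsion and has a critical weight (Carreira-Perpiñán, 2010). Its pair weights are fixed and nonnegative, whereas RI's are random, signed, and coupled through an exponential. Our variance calculation uses the decomposition of Hoeffding (1948).

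Passing from a convex Gram-matrix problem to its factors follows Burer & Monteiro (2003) and Journée et al. (2008). Appendix B.1 uses the rank-deficiency argument of the latter; the new step is the convexity of the RI lift. Related landscape results concern neural collapse (Zhu et al., 2021) and squared stress (Yan & Zhao, 2026). Averaging second-order conditions to get a gap inversely proportional to the rank is an idea used by Mei et al. (2017) for semidefinite programs.

Regular simplices are known to minimize many pair energies on spheres (Cohn & Kumar, 2007). For logarithmic energy with one more point than a simplex, Dragnev & Musin (2019) show that local minima split into two groups. Proposition 4 finds a similar pattern for RI by a different argument. Section 5 asks whether the loss is consistent for the mean, in the sense of Gneiting (2011).

## 7 Scope and conclusion

The exact-fit threshold also governs convexity and distribution-free optimality under symmetric noise. Above it, the fixed-target objective selects regular simplices of a determined size whenever they fit in the horizon space. White Gaussian noise raises the threshold exponentially in the horizon.

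Two questions remain unresolved. For $H<D-1$, we bound the value and MSE of the minimizers but do not classify them. We also do not know whether condition (4) can be removed. All results concern the surrogate-averaged objective in forecast space, and a nonlinear parametrization can add critical points of its own.

## A Effective weights and convexity

### A.1 Surrogate variance and the sign of the weights

**Size of $\tau$.** We have $a=a_1^H$ and $\mathbb EL_{12}^2=a_2^H$, where $a_k=2\int_0^1(1-u)e^{-ku^2}du$. Explicitly,
$$a_1=\sqrt\pi\operatorname{erf}(1)-1+e^{-1}=0.86152\ldots,\qquad a_2=\sqrt{\pi/2}\operatorname{erf}(\sqrt2)-\tfrac12(1-e^{-2})=0.76395\ldots$$
The mean value theorem gives $s^2\le H(a_2-a_1^2)a_2^{H-1}$ and $1-a\ge H(1-a_1)a_1^{H-1}$. Hence $\tau\le(a_2-a_1^2)/(1-a_1)<1/6$. The other two bounds in Section 2 follow from $\tau\le a_2^H/(1-a)$.

**A variance identity.** For $i\ne j$, decompose
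$$L_{ij}=a+h_1(U_i)+h_1(U_j)+h_2(U_i,U_j),\qquad h_1(u)=\mathbb E[L_{12}\mid U_1=u]-a.$$
The variables $h_1(U_i)$ and $h_2(U_i,U_j)$, $i<j$, are centered and pairwise uncorrelated. Their variances $\zeta_1,\zeta_2$ satisfy $2\zeta_1+\zeta_2=s^2$.

If $A$ is symmetric and $A\mathbf1=0$, then $\langle A,M\rangle=\langle A,L\rangle$ and $\sum_{j\ne i}A_{ij}=-A_{ii}$. Therefore
$$\operatorname{Var}\langle A,M\rangle=4\zeta_1\sum_iA_{ii}^2+2\zeta_2\sum_{i\ne j}A_{ij}^2\le2s^2\max\Big\{\sum_iA_{ii}^2,\ \sum_{i\ne j}A_{ij}^2\Big\}.\tag{6}$$
In addition, any $D\times D$ matrix $K$ with entries in $[0,1]$ satisfies
$$\|CKC\|\le\|K-\tfrac12\mathbf1\mathbf1^\top\|\le D/2.\tag{7}$$

**Proof of Proposition 1.** Both $M$ and $K$ are positive semidefinite, so $z\ge0$. For $D=2$, the only weight is $W_e=1-L_{12}$. It is positive almost surely, so $0<w_e\le\bar w$. Now let $D\ge3$.

*Two variance bounds.* Equations (6) and (7) give $\operatorname{Var}z\le s^2D^2/(2n^4)$.

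Next, $M_{ij}=\langle A,M\rangle$ for $A=(C_iC_j^\top+C_jC_i^\top)/2$, where $C_i$ is column $i$ of $C$. This matrix has $\|A\|^2=(n^2+1)/(2D^2)$. For $D=3$, its diagonal and off-diagonal sums of squares are $1/9$ and $1/6$. Thus
$$\operatorname{Var}M_{ij}\le\omega_Ds^2,\qquad\omega_3=\frac13,\qquad\omega_D=\frac{n^2+1}{D^2}\quad(D\ge4).\tag{8}$$
In each case $\omega_DD^4\le2n^4$. For $D=3$, this reads $27\le32$. For $D\ge4$, it follows from $(1+n^{-2})(1+n^{-1})^2\le160/81$.

*Comparison with the mean.* The map $x\mapsto e^{-x}$ is 1-Lipschitz on $[0,\infty)$, so $\operatorname{Var}e^{-z}\le\operatorname{Var}z$. By Cauchy–Schwarz,
$$|w_e-\bar wf|=\frac2{n^2}\big|\operatorname{Cov}(M_e,e^{-z})\big|\le\frac2{n^2}\cdot\frac{\sqrt{\omega_D}\,Ds^2}{\sqrt2\,n^2}\le\frac{2s^2}{n^2D}=\tau\bar w.$$
Finally, $\mathbb Ez=c\operatorname{tr}(CK)\le cn\le1/2$. Jensen's inequality gives $e^{-1/2}\le f\le1$. The claims follow because $e^{-1/2}-1/6>1/3$. □

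### A.2 Curvature at an arbitrary residual

Write $w_{be}=w_e(K_b)$ and $\Pi_b=\prod_{b'\ne b}f(K_{b'})\in(0,1]$. Along any smooth path of kernel matrices, (1) and independence across examples give
$$F''=\mathbb E\big[e^{-Z}(Z')^2\big]+\sum_{b,e}\Pi_bw_{be}K_{be}''.\tag{9}$$
Differentiation under the expectation is valid because the weights are bounded.

**Proof of Proposition 2.** Along $r+tv$,
$$K_{be}''=K_{be}\big(4\langle r_{be},v_{be}\rangle^2-2\|v_{be}\|^2\big).$$
Since the effective weights are positive,
$$F''\ge-2\sum_{b,e}w_{be}K_{be}\|v_{be}\|^2\ge-2\sum_{b,e}w_{be}\|v_{be}\|^2.\tag{10}$$
Using (1), $M_b\succeq0$, and $e^{-z}\le1$, we get
$$\sum_ew_{be}\|v_{be}\|^2=\frac2{n^2}\mathbb E\big[e^{-z(K_b)}\operatorname{tr}(v_b^\top M_bv_b)\big]\le2c\|Cv_b\|^2.$$
Hence $F''\ge-4c\|Cv\|^2$. Every step is an equality at $r=0$, where $Z=Z'=0$. This proves the Hessian comparison, the optimal constant, and nonconvexity above the threshold.

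*Strictness at the threshold.* Fix $v\ne0$. If $Cv=0$, then $F$ is constant along the line and $R''>0$. Otherwise some $v_{be}\ne0$, and $K_{be}(r+tv)<1$ for all but at most one $t$. The second inequality in (10) is strict at those $t$. So $R$ is strictly convex on every line. □

## B The landscape above the boundary

### B.1 The convex lift and its minimizer

Let $\mathcal V$ be the space of symmetric $D\times D$ matrices with zero row sums, and let $\mathcal P$ be its positive semidefinite cone. Put $d_e(\Gamma)=\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}$. These numbers determine $\Gamma\in\mathcal V$, since $\Gamma=-\frac12C[d_{ij}]C$.

With $K(\Gamma)_{ij}=e^{-d_{ij}(\Gamma)}$, define the smooth function
$$\Phi(\Gamma_1,\dots,\Gamma_B)=\frac1N\sum_b\operatorname{tr}\Gamma_b+\lambda\prod_bf(K(\Gamma_b))$$
on $\mathcal V^B$. For $\Gamma_b=Cr_br_b^\top C$,
$$R(r)=\frac{\|(I-C)r\|^2}{N}+\Phi(\Gamma).\tag{11}$$

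**Proof of Proposition 3, lower bound and part (a).** *Convexity and symmetry.* For $\Gamma_b\in\mathcal P$, the matrix $K(\Gamma_b)$ is a Gaussian kernel matrix, so Proposition 1 applies. Along $\Gamma+t\Delta$, we have $K_{be}''=K_{be}\,d_e(\Delta_b)^2$. By (9), $\Phi$ is strictly convex on $\mathcal P^B$.

It is also coercive there, so it has a unique minimizer. This minimizer is invariant under permutations of the examples and of the channels in each example. Its blocks therefore all equal $(d/2)C$ for one $d\ge0$.

At such a point $Z=(1-e^{-d})\mathcal T$, so $\Phi=\rho(d)$. Since $\lambda_{\rm crit}\mathbb E\mathcal T=n/(2DH)$, we have $\rho'(0)<0$, and $\rho'(d)=0$ is equation (2). The minimizer is thus $\Gamma_b^*=(d_*/2)C$, and $R\ge R_*$ by (11).

If $H\ge n$, these Gram matrices are attainable. The global minimizers of $R$ are then exactly the stated simplices.

*Second-order critical points.* Let $r$ be such a point, and let $S_b\in\mathcal V$ be the gradient of $\Phi$ in block $b$. Stationarity in (11) gives
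$$Cr=r,\qquad S_br_b=0,\qquad\langle S_b,\Gamma_b\rangle=0.$$
For any $H$, convexity now yields
$$R(r)-R_*\le\sum_b\langle S_b,\Gamma_b-\Gamma_b^*\rangle=-\frac{d_*}2\sum_b\langle S_b,C\rangle.\tag{12}$$

Suppose $H\ge n$. If $r_b$ has rank $n$, its columns span $\mathbf1^\perp$, so $S_b=0$. Otherwise there is a unit vector $y\in\mathbb R^H$ with $r_by=0$. For $u\perp\mathbf1$, the perturbation $r_b+tuy^\top$ has Gram matrix $\Gamma_b+t^2uu^\top$. The second-order condition then gives $u^\top S_bu\ge0$.

In both cases $S_b\succeq0$, and (12) gives $R(r)=R_*$. □

**Proof of (3).** Put $x=1-e^{-d_*}$. By (2), the middle expression in (3) is the logarithm of
$$\frac{\mathbb E[(1-\bar L)e^{\beta x\bar L}]}{1-a}.$$
This ratio is at least one. The two factors inside the expectation are oppositely monotone in $\bar L$, so their covariance is nonpositive. The ratio is therefore at most $\mathbb Ee^{\beta\bar L}$. By convexity on $[0,1]$, this is at most $1+ae^\beta$. □

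### B.2 Arbitrary horizons

**Proof of Proposition 3(b).** Part (a) covers $D=2$, so assume $D\ge3$. Fix an example $b$ and omit its index from pair quantities. For $\Delta\in\mathcal V$,
$$\langle S_b,\Delta\rangle=\frac{\operatorname{tr}\Delta}{N}-\lambda\Pi_b\sum_ew_eK_e\,d_e(\Delta).$$
Write $d_e=d_e(\Gamma_b)$. Taking $\Delta=\Gamma_b$ gives
$$\lambda\Pi_b\sum_ew_eK_ed_e=\|r_b\|^2/N.\tag{13}$$

*Trace of the Hessian.* Sum the second-order condition over an orthonormal basis of the $nH$ centered directions of example $b$. Since $F$ is constant along channel-shared directions, it contributes its full Laplacian in $r_b$. The Laplacian of $K_e$ is $K_e(8d_e-4H)$, and $d_e(C)=2$. Equation (9) therefore gives
$$0\le2H\langle S_b,C\rangle+\lambda\Pi_b\Big(8\sum_ew_eK_ed_e+\mathbb E\big[e^{-z}\|\nabla z\|^2\big]\Big).\tag{14}$$

*The gradient term.* We have $\nabla_iz=2\sum_{j\ne i}W_{ij}K_{ij}(r_i-r_j)$. Cauchy–Schwarz and $K_e\le1$ give
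$$\|\nabla z\|^2\le8n\sum_eW_e^2K_ed_e.$$
By (8) and $\tau<1/6$,
$$\frac{n\,\mathbb EW_e^2}{\bar w}\le\frac2n\Big(\frac{1-a}{D}+\omega_DD\tau\Big)\le\frac12.$$
Indeed, the middle expression is at most $1/3+\tau$ for $D=3$ and at most $1/6+2\tau$ for $D\ge4$. Using $\bar w\le3w_e$, we obtain
$$\mathbb E\big[e^{-z}\|\nabla z\|^2\big]\le12\sum_ew_eK_ed_e.$$
Equations (13) and (14) now give $-\langle S_b,C\rangle\le10\|r_b\|^2/(NH)$. Substitution in (12) proves the first claim.

*Location of the MSE.* Let $d$ be the mean squared channel distance over all pairs and examples, so ${\rm MSE}(r)=nd/(2DH)$. Averaging $\Gamma$ over permutations and using convexity gives $R(r)\ge\rho(d)$.

The auxiliary term of $\rho$ is convex as a function of $e^{-d}$. Its tangent at $e^{-d_*}$, together with $\rho'(d_*)=0$, gives
$$\rho(d)-R_*\ge\frac{n}{2DH}\,\psi(d-d_*),\qquad\psi(x)=e^{-x}-1+x\ge\frac{x^2}{2+|x|}.$$
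The first claim thus implies $\psi(d-d_*)\le5dd_*/H$. For $t=|d/d_*-1|$, it follows that
$$t^2\le\frac5H(1+t)(2+td_*)\le\eta^2(1+t)^2.$$
Hence $t\le\eta/(1-\eta)$. □

### B.3 A spurious minimum at $H=D-2$

**Proof of Proposition 4.** The attainable Gram matrices form the closed set $\mathcal P_H=\{\Gamma\in\mathcal P:\operatorname{rank}\Gamma\le D-2\}$.

*Reduction to a nearest-point problem.* Put $\varepsilon=2c-1/(N\lambda)$, which decreases to zero as $\lambda\downarrow\lambda_{\rm crit}$. Taylor expansion gives, uniformly on bounded sets,
$$\frac{\Phi(\varepsilon\Gamma)-\lambda}{\lambda\varepsilon^2}\longrightarrow\Phi_0(\Gamma)=-\operatorname{tr}\Gamma+\tfrac12Q(\Gamma),\qquad Q=\bar w\sum_ed_e^2+\mathbb E\Big(\sum_eW_ed_e\Big)^2.\tag{15}$$
Zero row sums imply $\sum_ed_e^2=2\|\Gamma\|^2+D\sum_i\Gamma_{ii}^2+(\operatorname{tr}\Gamma)^2$. Also $\sum_eW_ed_e=2\langle M,\Gamma\rangle/n^2$. By (6),
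$$Q(\Gamma)=\alpha_0\|\Gamma\|^2+\alpha_1\sum_i\Gamma_{ii}^2+\alpha_2(\operatorname{tr}\Gamma)^2,$$
where
$$\alpha_0=2\bar w+\frac{8\zeta_2}{n^4},\qquad\alpha_1=2c+\frac{16\zeta_1-8\zeta_2}{n^4},\qquad\alpha_2=\bar w+4c^2.$$
All three coefficients are positive, because $\zeta_2\le1-a$ and $n>2$.

Write $Q(\Gamma)=\langle\Gamma,\mathcal A\Gamma\rangle$ with $\mathcal A$ self-adjoint on $\mathcal V$. This space is the orthogonal sum of
$$\operatorname{span}(C),\qquad\mathcal V_1=\{C\operatorname{Diag}(x)C:x\perp\mathbf1\},\qquad\mathcal V_2=\{\Gamma\in\mathcal V:\operatorname{diag}\Gamma=0\}.$$
For $x\perp\mathbf1$, the diagonal of $C\operatorname{Diag}(x)C$ is $(1-2/D)x$. Hence $\mathcal A$ is scalar on each summand, with eigenvalue $\alpha_0+\alpha_1(1-2/D)$ on $\mathcal V_1$ and $\alpha_0$ on $\mathcal V_2$.

Up to a constant, $\Phi_0$ is half the squared $Q$-distance from $\Gamma_0=\mathcal A^{-1}C=t_0C$, where $t_0>0$.

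For a unit vector $u\perp\mathbf1$, the $Q$-distance from $\Gamma_0$ to the hyperplane $u^\top\Gamma u=0$ is
$$\delta(u)=t_0\,\langle uu^\top,\mathcal A^{-1}(uu^\top)\rangle^{-1/2}.$$
The matrix $uu^\top$ has norm one, and its component along $C$ does not depend on $u$. Its $\mathcal V_1$ component has squared norm $(\sum_iu_i^4-1/D)/(1-2/D)$. Therefore $\delta(u)$ is a strictly increasing function of $\sum_iu_i^4$.

*Two-valued vectors.* For an integer $k$ with $D/3<k\le D/2$, let $u^{(k)}$ have $k$ entries $x_+$ and $D-k$ entries $-x_-$, where
$$x_+=\sqrt{\frac{D-k}{Dk}},\qquad x_-=\sqrt{\frac{k}{D(D-k)}}.$$
This is a unit vector in $\mathbf1^\perp$, and
$$\sum_i\big(u^{(k)}_i\big)^4=\frac{D}{k(D-k)}-\frac3D<\frac12.\tag{16}$$

Let $\varphi$ be a quartic with $\varphi'(x)=4(x-x_+)(x+x_-)(x+x_+-x_-)$. Since $1\le x_+/x_-<2$, the third root lies strictly between the other two. So $x_+$ and $-x_-$ are strict local minima of $\varphi$.

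The quartic has no cubic term. Thus $\sum_i\varphi(u_i)-\sum_iu_i^4$ is constant on unit vectors in $\mathbf1^\perp$, and $u^{(k)}$ is a strict local minimizer of $\delta$.

*Attainable nearest points.* Let $\Gamma^{(k)}$ be the $Q$-projection of $\Gamma_0$ onto the hyperplane of $u^{(k)}$. It is invariant under permutations within the two groups of channels. Hence $u^{(k)}$ is an eigenvector, necessarily with eigenvalue zero.

Each normalized difference $y$ of two coordinate vectors from one group is also an eigenvector. Since $\sum_iy_i^4=1/2$, (16) gives $\delta(y)>\delta(u^{(k)})$. So $\Gamma^{(k)}$ lies strictly on the same side of the hyperplane of $y$ as $\Gamma_0$, and this eigenvalue is positive. These eigenvectors span $\mathbf1^\perp$, so $\Gamma^{(k)}\in\mathcal P_H$ has rank exactly $D-2$.

Every $\Gamma\in\mathcal P_H$ near $\Gamma^{(k)}$ has a unit null vector $u\perp\mathbf1$ near $u^{(k)}$. Its distance from $\Gamma_0$ is at least $\delta(u)\ge\delta(u^{(k)})$. Equality throughout forces $\Gamma=\Gamma^{(k)}$. Thus $\Gamma^{(k)}$ is a strict local minimizer of $\Phi_0$ on $\mathcal P_H$.

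*Return to the objective.* Take $k=\lfloor D/2\rfloor-1$, which exceeds $D/3$ for $D\ge10$. By (16), $\Phi_0(\Gamma^{(k)})>\Phi_0(\Gamma^{(k+1)})$.

Choose a closed ball around $\Gamma^{(k)}$ in $\mathcal P_H$ on which it is the unique minimizer of $\Phi_0$. For small $\varepsilon$, uniform convergence in (15) shows that the rescaled objective attains its minimum over this ball in the interior. That minimum exceeds its value at $\Gamma^{(k+1)}$.

Multiply the minimizing matrix by $\varepsilon$ and factor it as $rr^\top$ with $r\in\mathbb R^{D\times H}$. By (11), $r$ is a local minimizer of $R$ that is not global. □

## C Noisy targets

The function $F$ and its first two derivatives are bounded. Derivatives therefore commute with expectation over $\xi$.

### C.1 Consequences of the curvature bound

**Proof of Proposition 5.** For $\lambda\le\lambda_{\rm crit}$, Proposition 2 makes $\mathcal R$ strictly convex. Symmetric noise makes it even, so zero is its unique minimizer. For larger weights, $\xi=0$ is a counterexample.

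Now fix $\lambda>0$ and $v$ with $Cv\ne0$, and put $h(t)=F(tv)$. This function is even and bounded, with $h''(0)<0$. Consider the centered noise law on $\{tv,-t'v\}$, where $t,t'>0$. Stationarity of the conditional mean requires $h'(t)/t=h'(t')/t'$. If this held for all $t,t'$, then $h$ would be a nonconstant quadratic, contradicting boundedness. □

**Proof of Proposition 6(a).** A Gaussian integral gives $\mathbb EK_{be}(m+\xi)\le\pi_\Sigma$ for every $m$. Average the first inequality in (10), using $w_{be}\le(1+\tau)\bar w$ and $\sum_e\|v_{be}\|^2=D\|Cv_b\|^2$. This yields
$$\mathbb E\nabla^2F(m+\xi)\succeq-4c(1+\tau)\pi_\Sigma\,C,\tag{17}$$
which proves the claim. □

### C.2 Comparing Gaussian factors

Fix $m$. For a function $g$, put $\tilde g(x)=\mathbb Eg(x+\xi)$, and define the linear functional
$$\mathcal D(g)=\langle m,\nabla\tilde g(m)\rangle-m^\top\nabla^2\tilde g(0)\,m.$$
It measures how far the radial derivative exceeds the value predicted by the Hessian at zero.

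Call $g$ a *Gaussian factor* if $g(r)=e^{-r^\top Pr}$ with $P\succeq0$. Every product of kernel entries has this form. Completing the square gives $\tilde g(m)=p_ge^{-q_g}$, where
$$p_g=\mathbb Eg(\xi),\qquad q_g=\min_x\Big\{\tfrac12\|x\|^2+(m+\Sigma^{1/2}x)^\top P(m+\Sigma^{1/2}x)\Big\}.\tag{18}$$
Since $q_g$ is a nonnegative quadratic form in $m$,
$$\mathcal D(g)=2p_g\,\chi(q_g)\ge0,\qquad\chi(q)=q(1-e^{-q}).\tag{19}$$

**Proposition 7 (Reduction to single pairs).** *For a Gaussian factor $g$ and pairs $e_1,\dots,e_k$ in one example, with $k\ge1$ and repetitions allowed,*
$$\mathcal D(gK_{e_1}\cdots K_{e_k})\le\kappa^2k\sum_{l=1}^k\mathcal D(gK_{e_l}).$$

*Proof.* Let $x_0$ attain the minimum in (18), and put $y=m+\Sigma^{1/2}x_0$. Using $x_0$ as a trial point gives
$$q_{gK_{e_1}\cdots K_{e_k}}\le q_g+\sum_l\|y_{e_l}\|^2.$$
At $x_0+x$, the expression minimized in (18) is at least $q_g+\|x\|^2/2$. Hence
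$$\begin{aligned}q_{gK_e}&\ge q_g+\min_x\big\{\tfrac12\|x\|^2+\|y_e+(\Sigma^{1/2}x)_e\|^2\big\}\\&=q_g+y_e^\top(I+2\Sigma_e)^{-1}y_e\ \ge\ q_g+\|y_e\|^2/\kappa.\end{aligned}\tag{20}$$
With $q_l=q_{gK_{e_l}}$, it follows that $q_{gK_{e_1}\cdots K_{e_k}}\le\kappa\sum_lq_l$.

The function $\chi$ is increasing. Concavity of $1-e^{-q}$, followed by Chebyshev's sum inequality, gives
$$\chi\Big(\kappa\sum_lq_l\Big)\le\kappa^2\Big(\sum_lq_l\Big)\Big(\sum_l(1-e^{-q_l})\Big)\le\kappa^2k\sum_l\chi(q_l).$$
Finally, $p_{gK_{e_1}\cdots K_{e_k}}\le p_{gK_{e_l}}$ for each $l$, because kernel entries are at most one. Apply (19). □

### C.3 The sharp Gaussian threshold

**Proof of Proposition 6(b).** We expand $F$ in Gaussian factors and show that the terms with positive coefficients dominate under $\mathcal D$. Write $x^\pm=\max(\pm x,0)$.

*Expansion of one example.* Let $T=\sum_eW_e=\operatorname{tr}M/n^2$, which lies in $[0,1/n]$. By (1),
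$$f=\sum_{k\ge0}\frac1{k!}\sum_{e_1,\dots,e_k}\gamma_{e_1\dots e_k}K_{e_1}\cdots K_{e_k},\qquad\gamma_{e_1\dots e_k}=\mathbb E\big[e^{-T}W_{e_1}\cdots W_{e_k}\big].$$
For $D\ge3$, Cauchy–Schwarz and (7), applied to $L$, give
$$\sum_e|W_e|\le\frac{\sqrt{Dn}\,\|M\|}{n^2}\le\frac12\Big(\frac Dn\Big)^{3/2}\le1.\tag{21}$$
For $D=2$, the single weight lies in $[0,1]$. The first two derivatives of a product of $k$ kernel entries are uniformly $O(k^2)$. The series can therefore be multiplied, averaged, and differentiated twice term by term.

Replace each coefficient $\gamma$ by $\gamma^+$ or $\gamma^-$ to define $f_+$ and $f_-$, so $f=f_+-f_-$. The constant coefficient is at least $e^{-1/n}$. By symmetry among the pairs,
$$\gamma_e=\binom D2^{-1}\mathbb E[Te^{-T}]\ge e^{-1/n}\bar w.\tag{22}$$
Thus $f_-$ contains only terms with $k\ge2$. For $D=2$, it vanishes.

*Size of the negative coefficients.* Let $D\ge3$, $\mu=(1-a)/D$, and $X_e=M_e+\mu$. By (8), $\mathbb EX_e^2\le s^2$. We also have
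$$M_e^+\le\min\{|X_e|,\ X_e^2/(4\mu)\},\qquad|M_{e'}|\le\mu+|X_{e'}|.$$
For any pairs $e,e'$, these give $\mathbb E[M_e^+|M_{e'}|]\le s^2/4+s^2$, and so
$$\mathbb E\big[W_e^-|W_{e'}|\big]\le5s^2/n^4.\tag{23}$$
A negative product has a negative factor, so
$$\gamma^-_{e_1\dots e_k}\le\sum_{j=1}^k\mathbb E\Big[W_{e_j}^-\prod_{i\ne j}|W_{e_i}|\Big].$$

Fix $k\ge2$, a position $l$, and its pair $e_l=e$. In the $j$th term, retain position $l$ and one other position, chosen to be $j$ when $j\ne l$. Sum over the remaining $k-2$ pairs using (21), and then apply (23). This gives
$$\sum_{(e_1,\dots,e_k):\,e_l=e}\gamma^-_{e_1\dots e_k}\le k\binom D2\frac{5s^2}{n^4}.$$

*Domination in one example.* Let $g$ be a Gaussian factor. Proposition 7 and $\sum_{k\ge2}k^3/k!=5\exp(1)-1<12.6$ give
$$\mathcal D(gf_-)\le12.6\,\kappa^2\,\frac{5Ds^2}{2n^3}\sum_e\mathcal D(gK_e).$$
By (19) and (22), $\mathcal D(gf_+)\ge e^{-1/2}\bar w\sum_e\mathcal D(gK_e)$. The ratio of the two constants is
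$$15.75\,e^{1/2}\,\frac Dn\,D\kappa^2\tau\le40D\kappa^2\tau=:\epsilon.$$
Hence
$$0\le\mathcal D(gf_-)\le\epsilon\,\mathcal D(gf_+).\tag{24}$$
This also holds for $D=2$. By linearity, it extends to any $g$ that is a product of the series $f_\pm$ of other examples.

*The whole batch.* Put $F_+=\prod_bf_{b,+}$ and expand $F=\prod_b(f_{b,+}-f_{b,-})$. By repeated use of (24), a product containing $j$ factors $f_{b,-}$ has $\mathcal D$-value between zero and $\epsilon^j\mathcal D(F_+)$. Only odd $j$ contribute negatively. Condition (4) gives $B\epsilon\le0.8$, so
$$\mathcal D(F)\ge\Big(1-\sum_{j\text{ odd}}\binom Bj\epsilon^j\Big)\mathcal D(F_+)\ge(1-\sinh0.8)\,\mathcal D(F_+)\ge\frac{\mathcal D(F_+)}{10}.$$

Each $K_{be}$ occurs in $F_+$ with coefficient at least $e^{-\beta}\bar w$. Equations (19) and (20), the latter with $g=1$, yield
$$\mathcal D(F)\ge\frac{e^{-\beta}\bar w}{5}\sum_{b,e}\det(I+2\Sigma_{be})^{-1/2}\,\chi\big(\|m_{be}\|^2/\kappa\big).\tag{25}$$
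In particular, $\mathcal D(F)>0$ whenever $Cm\ne0$.

*Size of the threshold.* Choose $(b,e)$ attaining $\pi_\Sigma$, and a unit vector $v$ with $\|v_{be}\|^2=2$. Put $m=tv$ in (25), divide by $t^2$, and let $t\to\infty$. Since $\nabla\tilde F$ is bounded,
$$\Lambda_\Sigma\ge-v^\top\nabla^2\tilde F(0)\,v\ge\frac{4c\,\pi_\Sigma}{5D\kappa e^\beta}>0.$$
Equation (17) gives $\Lambda_\Sigma\le4c(1+\tau)\pi_\Sigma$. Since $\lambda_\Sigma/\lambda_{\rm crit}=4c/\Lambda_\Sigma$, these two bounds prove (5).

*Optimality and sharpness.* Let $0<\lambda\le\lambda_\Sigma$. If $Cm\ne0$, then
$$\langle m,\nabla\mathcal R(m)\rangle\ge\Big(\frac2N-\lambda\Lambda_\Sigma\Big)\|m\|^2+\lambda\mathcal D(F)>0.$$
If $Cm=0$ or $\lambda=0$, the left side equals $2\|m\|^2/N$. Thus $\mathcal R$ has positive radial derivative at every $m\ne0$. Zero is its only critical point and its unique global minimizer, including at $\lambda=\lambda_\Sigma$.

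For $\lambda>\lambda_\Sigma$, zero is still stationary because $\mathcal R$ is even. The Hessian there has the negative eigenvalue $2/N-\lambda\Lambda_\Sigma$. It also has the positive eigenvalue $2/N$ on channel-shared directions, so zero is a saddle. □
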